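# On the limits of strong convergence for two-tower models with nonnegative embeddings

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A two-tower model predicts a rating by the inner product of two embeddings, which are nonnegative whenever the towers end in a ReLU or sigmoid layer. We determine the cost of this constraint. The true rating is assumed to be a nonnegative two-tower function, with possibly signed $\beta$-Hölder towers on feature sets of intrinsic dimensions $d_u$ and $d_i$. Put $\kappa=\min\{\beta,1\}(1/d_u+1/d_i)$ and $d=\max\{d_u,d_i\}$. Nonnegative embeddings of dimension $q$ achieve uniform error $O(q^{-\kappa})$. Given $N$ independent ratings with bounded noise and an unknown feature distribution, nonnegative embeddings of dimension $N^3$ achieve squared error $N^{-\min\{2\beta/(2\beta+d),\,2\kappa\}}$, up to a logarithm. Neither exponent can be improved uniformly over the true rank and the ambient dimension, and no polynomial embedding dimension improves the second. Hence, if $1/d_u+1/d_i<1/2$, no amount of smoothness brings the worst-case rate near $N^{-1}$. The examples responsible for $\kappa$ have ratings close to zero, and their rating function is bilinear when $\beta\ge1$.

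**Keywords:** Intrinsic dimension, Minimax lower bound, Nonnegative rank, Recommender system, Two-tower model

## 1 INTRODUCTION

Many recommender systems score a user and an item by an inner product. In the two-tower model, neural networks compute the two vectors from covariates (Yi et al., 2019). These vectors are often nonnegative by design, as in latent class models (Hofmann, 2004), nonnegative matrix factorization (Lee and Seung, 1999) and learned sparse retrieval (Zamani et al., 2018).

Anonymous (n.d.) analyzes two-tower networks whose true towers are $\beta$-Hölder on sets of Minkowski dimensions $d_u$ and $d_i$. That paper states the rate $N^{-2\beta/(2\beta+d)}(\log N)^2$ and stresses that it becomes almost parametric for large $\beta$. Its definition of a network applies an activation, such as ReLU or sigmoid, at every layer including the last. The approximation theorem it builds on (Nakada and Imaizumi, 2020) has a linear last layer. With a linear last layer, the exponent is the classical one of Stone (1982), and we do not contest it. With the networks as defined, negative ratings are clearly out of reach. The substantive question is what can be achieved when the true ratings are nonnegative and the embedding dimension may grow.

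This paper answers that question with two sharp exponents. The approximation error in embedding dimension $q$ is $O(q^{-\kappa})$, where
$$\kappa=\min\{\beta,1\}\Big(\frac1{d_u}+\frac1{d_i}\Big).$$
With independent sampling, bounded noise and an unknown feature distribution, the best convergence exponent for polynomial embedding dimension is $\min\{2\beta/(2\beta+d),2\kappa\}$. The limit $2\kappa$ binds every training procedure, even one that knows the rating function. Both exponents are sharp in the following sense: for each $\eta>0$, an improvement by $\eta$ is impossible at some sufficiently large true rank and ambient dimension. These two parameters stay fixed as $q,N\to\infty$.

Recent approximation results for dual encoders (Li et al., 2026; Zhao and Li, 2026) and dimension bounds for retrieval (Bangachev et al., 2026; Jayaram et al., 2026) allow signed embeddings, for which our targets have constant dimension. Opazo (2026) studies the rank of nonnegative features in attention. The closest work concerns nonnegative rank. The disc has polyhedral lifts of size logarithmic in the accuracy (Ben-Tal and Nemirovski, 2001), so one might expect nonnegativity to be cheap at fixed rank. Braun et al. (2012) and Fawzi (2018) prove lower bounds for squared inner products in growing dimension. Kwan et al. (2022) construct $V\times V$ matrices of rank $V^{o(1)}$ and exact nonnegative rank $V^{1-o(1)}$. Our lower bounds need fixed rank and must tolerate a mean entrywise error $V^{-\theta}$ for arbitrarily small $\theta$, so we prove the required estimates here. Borrowed techniques are credited where they appear.

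Section 1.1 fixes notation and Section 2 describes the model. Section 3 states the main results, Section 4 constructs the hard examples, and Section 5 concludes. All proofs are in the Appendix.

### 1.1 Notations and definitions

Let $\mathcal N(r,S)$ be the least number of closed $\|\cdot\|_\infty$-balls of radius $r$ that cover $S$. We write $|E|$ for Lebesgue measure, $\#E$ for cardinality, and $t_\pm=\max\{\pm t,0\}$.

Let $\ell$ be the largest integer strictly below $\beta>0$. The Hölder norm on $[0,1]^D$ is the largest sup norm of a derivative of order at most $\ell$, plus the largest $(\beta-\ell)$-Hölder constant of a derivative of order $\ell$. Its ball of radius $M$ is denoted by $\mathcal H$. With $\alpha=\min\{\beta,1\}$, every $f\in\mathcal H$ satisfies $|f(x)-f(x')|\le DM\|x-x'\|_\infty^\alpha$.

Positive constants $c,C$ may change from line to line. They depend only on fixed parameters, and never on $q$, $N$, $V$ or $\delta$.

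## 2 Two-tower model with nonnegative embeddings

On any product of two domains, let
$$\mathcal P_q=\Big\{R(x,y)=\sum_{j=1}^q u_j(x)v_j(y):\ u_j,v_j\ge0\text{ are bounded Borel functions}\Big\}.$$
This class contains all two-tower networks with output dimension $q$ and ReLU or sigmoid last layers.

Such a network also belongs to $\mathcal P_{W+1}$ if either tower has at most $W$ nonzero parameters, whatever the output dimension. Indeed, all but $W$ output units of that tower then return the same constant, and their terms merge into one.

Conversely, continuous nonnegative embeddings on a cube are uniform limits of ReLU networks with a ReLU last layer. Our upper bounds use continuous embeddings. They therefore hold for such networks if the hidden layers are unrestricted.

The constraint matters only when it is placed on both towers, because $\langle f,g\rangle=\langle(f_+,f_-),(g,-g)\rangle$.

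## 3 Statistical guarantees and their limits

Fix $\beta,d_u,d_i,M,B_e>0$ and $C_0\ge3$. Let $\mathcal M(p,D)$ consist of the pairs $(R^*,\mu)$ with the following properties.

1. $\mu$ is a probability measure on $[0,1]^D\times[0,1]^D$. The supports $S,T$ of its marginals satisfy $\mathcal N(r,S)\le C_0r^{-d_u}$ and $\mathcal N(r,T)\le C_0r^{-d_i}$ for $0<r\le1$.
2. $R^*(x,y)=\langle f^*(x),g^*(y)\rangle$, where $f^*$ and $g^*$ each have $p$ coordinates in $\mathcal H$.
3. $R^*\ge0$ on $S\times T$.

The first condition implies that the upper Minkowski dimensions are at most $d_u$ and $d_i$. It holds for some $C_0$ whenever they are strictly smaller. Only the third condition is essentially new relative to Anonymous (n.d.).

The data are $N$ independent triples $(x_j,y_j,k_j)$ with
$$(x_j,y_j)\sim\mu,\qquad k_j=R^*(x_j,y_j)+\epsilon_j.$$
The noise variables are identically distributed, centered, independent of the features, and bounded by $B_e$ in absolute value. An estimator may use the fixed parameters, but it does not know $\mu$.

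### 3.1 Approximation error

**Theorem 1.**

*(a) For all $p,D$ there is $C$ with the following property. For every $(R^*,\mu)\in\mathcal M(p,D)$ and $q\ge1$, some $R\in\mathcal P_q$ with continuous embeddings satisfies*
$$\sup_{S\times T}|R-R^*|\le Cq^{-\kappa}.$$

*(b) For every $\eta>0$ there are $p$ and a single model $(R^*,\mu)\in\mathcal M(p,p)$, with $\mu$ a product measure, such that for all large $q$,*
$$\inf_{R\in\mathcal P_q}\|R-R^*\|_{L^1(\mu)}\ge q^{-\kappa-\eta}.$$
*If $\beta\ge1$, both true towers in this model are linear.*

Clustering the lower-dimensional feature set into $q$ groups gives error $q^{-\alpha/\min\{d_u,d_i\}}$. Part (a) doubles that exponent when $d_u=d_i$. Its proof is a nonnegative version of sparse-grid low-rank approximation (see Griebel et al., 2022), with differences of local minima in place of differences of projections.

Part (b) shows that smoothness beyond Lipschitz does not help in the worst case. It also applies to the network sizes prescribed in Theorem 2 of Anonymous (n.d.).

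**Corollary 1.** *For every $\eta>0$ there are $p$ and a model in $\mathcal M(p,p)$ with the following property. For large $N$, every two-tower network $R$ with ReLU or sigmoid last layers and $O(N^{d/(2\beta+d)}\log N)$ nonzero parameters satisfies*
$$\|R-R^*\|^2_{L^2(\mu)}\ge N^{-2\kappa d/(2\beta+d)-\eta},$$
*regardless of its depth and output dimension.*

For $d_u=d_i$ and $\beta\ge1$, this bound is $N^{-4/(2\beta+d)-\eta}$. Networks of that size with nonnegative outputs therefore miss the rate $N^{-2\beta/(2\beta+d)}$ by a power of $N$ for every $\beta>2$.

### 3.2 Strong convergence

Corollary 1 leaves open that larger networks, or a different estimator, could restore the rate. The next theorem shows exactly how much can be restored. Let $\mathcal E_{p,D}(\hat R)$ be the supremum of $\mathbb E\|\hat R-R^*\|_{L^2(\mu)}^2$ over $\mathcal M(p,D)$ and over the admissible noise laws.

**Theorem 2.**

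*(a) For all $p,D$ and all large $N$, there is an estimator $\hat R\in\mathcal P_{N^3}$ with continuous embeddings such that*
$$\mathcal E_{p,D}(\hat R)\le C\Big\{\Big(\frac{\log N}{N}\Big)^{2\beta/(2\beta+d)}+N^{-2\kappa}\Big\}.$$

*(b) For every integer $K\ge1$ and every $\eta>0$ there is $p$ such that, for all large $N$, every estimator with values in $\mathcal P_{N^K}$ satisfies*
$$\mathcal E_{p,p}(\hat R)\ge N^{-\min\{2\beta/(2\beta+d),\ 2\kappa\}-\eta}.$$
*The bound $N^{-2\kappa-\eta}$ holds even without noise and for one known function $R^*$, which is bilinear if $\beta\ge1$.*

Nonnegativity thus leaves the convergence exponent unchanged if $\beta\le1$ or $1/d_u+1/d_i\ge1/2$. When $1/d_u+1/d_i<1/2$, the exponent stops increasing at a finite $\beta$. For $d_u=d_i=d>4$, it stops at $4/d$ once $\beta=2d/(d-4)$. For example, with $d=20$ the best worst-case exponent is $1/5$ for every $\beta\ge5/2$.

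The term $N^{-2\kappa}$ is a cold-start effect. A small nonnegative factorization has to be fitted to the locations of the users and items, and the sample reveals only $N$ of each.

## 4 Hard examples

### 4.1 A squared inner product

Fix an integer $n\geq1$ and let $m=7n$. For $x,y\in[0,1]^m$, put
$$\Phi(x,y)=\langle x,y\rangle-1,\qquad Q=\Phi^2/m^2\in[0,1],\qquad E(t)=\{|\Phi|\le t\}.$$
For a product probability measure $\nu$ and a bounded Borel function $w$, let
$$\operatorname{rect}_\nu(w)=\sup_{A,B}\int_{A\times B}w\,d\nu,$$
where $A$ and $B$ range over Borel sets.

**Lemma 1.** *Let $L=32n$. For all sufficiently small $\delta>0$, depending only on $n$, and all Borel $A,B\subset[0,1]^m$,*
$$|E(L\delta)\cap(A\times B)|\le L^2\,|E(\delta)\cap(A\times B)|+\delta^{n/3}.$$

Lemma 1 is a corruption bound in the sense of Razborov (1992). Its key feature is that the exponent of the remainder grows with $n$. We obtain this from the conditioning used for direct sums in information complexity (Barak et al., 2013).

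**Lemma 2.** *Let $\nu$ be a product probability measure, $0\le F\le1$ and $|w|\le1$. Suppose $\operatorname{rect}_\nu(w)\le\gamma$ with $0<\gamma\le1/2$. Then, with an absolute constant $C$, every $R\in\mathcal P_q$ satisfies*
$$\int wF\,d\nu\le3\|R-F\|_{L^1(\nu)}+Cq\gamma\log(1/\gamma).$$

Lemma 2 adapts the hyperplane separation bound (see Rothvoss, 2017) to mean error. It requires no uniform bound on $R$.

**Lemma 3.** *Let $|w|\le1$ and $\operatorname{rect}_{\nu_1\otimes\nu_2}(w)\le\gamma$. Let $\hat\nu_2$ be the empirical measure of $V\ge2$ independent draws from $\nu_2$. Then, with an absolute constant $C$,*
$$\mathbb E\operatorname{rect}_{\nu_1\otimes\hat\nu_2}\big(w_+/3-w_-\big)\le C\Big(\gamma+\frac{\log V}{V}\Big)\log V.$$

The proof uses an auxiliary sample, as in cut-norm sampling (Alon et al., 2003). Giving up a factor of three yields an error near $1/V$ instead of $V^{-1/2}$, which the sharp exponent requires. Hrubeš (2024) gives a different way to pass to hard submatrices.

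**Lemma 4.** *Let $0<\theta<1$ and $n>18/\theta$.*

*(i) For all large $q$, every $R\in\mathcal P_q$ satisfies $\|R-Q\|_{L^1([0,1]^{2m})}\ge q^{-\theta}$.*

*(ii) For all large $V$ there are points $z_1,\dots,z_V,z'_1,\dots,z'_V\in[0,1]^m$ such that every $R\in\mathcal P_q$ with $q\le V^{1-\theta}$ satisfies*
$$V^{-2}\sum_{j,l}|R(z_j,z'_l)-Q(z_j,z'_l)|\ge V^{-\theta}.$$

### 4.2 The true towers

Let $p=D=(m+1)^2$. For $z\in[0,1]^m$, put $\psi(z)=(z,1)\otimes(z,1)\in[0,1]^p$, so that $\|\psi(z)\|_\infty=1$. Let $\Sigma=\operatorname{diag}(1,\dots,1,-1)^{\otimes2}$, and define
$$f^*(x)=\tfrac M3\|x\|_\infty^{\alpha-1}x,\qquad f^*(0)=0,\qquad g^*=\Sigma f^*.\tag{1}$$

For $\beta\ge1$ these maps are linear, with coordinates in $\mathcal H$. For $\beta<1$, take $x,x'\in[0,1]^p$ with $\|x\|_\infty\ge\|x'\|_\infty$ and $x\ne0$. Since $\|x-x'\|_\infty\le\|x\|_\infty$,
$$\|f^*(x)-f^*(x')\|_\infty\le\tfrac{2M}3\|x\|_\infty^{\alpha-1}\|x-x'\|_\infty\le\tfrac{2M}3\|x-x'\|_\infty^\alpha.$$
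So the coordinates lie in $\mathcal H$ in this case too.

We have $\langle\psi(z),\Sigma\psi(z')\rangle=\Phi(z,z')^2$. Hence, for $\rho,\rho'\in[0,1]$,
$$R^*\big(\rho\psi(z),\rho'\psi(z')\big)=c_1(\rho\rho')^\alpha Q(z,z')\ge0,\qquad c_1=(Mm/3)^2.\tag{2}$$

The covering conditions allow $V$ arbitrary users at scale $\rho=V^{-1/d_u}$ and $V$ arbitrary items at scale $\rho'=V^{-1/d_i}$. At these scales $(\rho\rho')^\alpha=V^{-\kappa}$, which is the source of $\kappa$ in both lower bounds.

## 5 Summary

For nonnegative two-tower targets, nonnegative embeddings have worst-case approximation exponent $\kappa$. With polynomial embedding dimension, their worst-case convergence exponent is $\min\{2\beta/(2\beta+d),2\kappa\}$. A linear last layer in either tower removes the obstruction.

The lower bounds use large fixed $p$ and $D$, countable supports, and ratings near zero. We have not determined the exponents at a given small $p$, or the least embedding dimension that attains the rate in Theorem 2(a).

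## REFERENCES

Alon, N., Fernandez de la Vega, W., Kannan, R., and Karpinski, M. (2003). Random sampling and approximation of MAX-CSPs. *Journal of Computer and System Sciences*, 67.

Anonymous (n.d.). On strong convergence of the two-tower model for recommender system. Manuscript under double-blind review.

Bangachev, K., Bresler, G., Kogan, J., and Polyanskiy, Y. (2026). Is dimensionality a barrier for retrieval models? arXiv:2605.23556.

Barak, B., Braverman, M., Chen, X., and Rao, A. (2013). How to compress interactive communication. *SIAM Journal on Computing*, 42.

Ben-Tal, A. and Nemirovski, A. (2001). On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, 26.

Braun, G., Fiorini, S., Pokutta, S., and Steurer, D. (2012). Approximation limits of linear programs (beyond hierarchies). arXiv:1204.0957.

Fawzi, H. (2018). On polyhedral approximations of the positive semidefinite cone. arXiv:1811.09649.

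Griebel, M., Harbrecht, H., and Schneider, R. (2022). Low-rank approximation of continuous functions in Sobolev spaces with dominating mixed smoothness. arXiv:2203.04100.

Györfi, L., Kohler, M., Krzyżak, A., and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.

Hofmann, T. (2004). Latent semantic models for collaborative filtering. *ACM Transactions on Information Systems*, 22.

Hrubeš, P. (2024). Hard submatrices for non-negative rank and communication complexity. In *Computational Complexity Conference*.

Jayaram, R., Lin, H., Mirrokni, V., and Woodruff, D. P. (2026). Near-optimal dimension lower bounds for single-vector embeddings of maximum inner product similarity. arXiv:2607.20393.

Kwan, M., Sauermann, L., and Zhao, Y. (2022). Extension complexity of low-dimensional polytopes. *Transactions of the American Mathematical Society*, 375.

Lee, D. D. and Seung, H. S. (1999). Learning the parts of objects by non-negative matrix factorization. *Nature*, 401.

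Li, Y., Zhang, Z., Ying, Y., and Zhou, D.-X. (2026). Approximation in contrastive representation learning. arXiv:2610.15388.

Nakada, R. and Imaizumi, M. (2020). Adaptive approximation and generalization of deep neural network with intrinsic dimensionality. *Journal of Machine Learning Research*, 21(174).

Opazo, V. (2026). Three tokens force exponential feature rank in nonnegative kernel attention. arXiv:2608.11427.

Razborov, A. A. (1992). On the distributional complexity of disjointness. *Theoretical Computer Science*, 106.

Rothvoss, T. (2017). The matching polytope has exponential extension complexity. *Journal of the ACM*, 64.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 10.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Yi, X. et al. (2019). Sampling-bias-corrected neural modeling for large corpus item recommendations. In *ACM Conference on Recommender Systems*.

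Zamani, H. et al. (2018). From neural re-ranking to neural ranking: Learning a sparse representation for inverted indexing. In *ACM Conference on Information and Knowledge Management*.

Zhao, Z. and Li, S. (2026). Low-interaction-rank learning: Unifying multiplicative dual-encoder heads. arXiv:2608.11661.

## APPENDIX: PROOFS

### A.1 Proof of Lemma 1

**Step 1: one block.** For Borel $A',B'\subset[0,1]^7$ and $t_0\in\mathbb R$, let
$$\Lambda(t)=\big|\{(x,y)\in A'\times B':|\langle x,y\rangle-t_0|\le t\}\big|.$$
Push Lebesgue measure on $A'\times B'$ forward under $\langle x,y\rangle$. The Fourier transform of the resulting measure at $\omega$ is $\int_{A'}\widehat{1_{B'}}(\omega x)\,dx$. By Cauchy–Schwarz and Plancherel, its modulus is at most $\min\{1,|\omega|^{-7/2}\}$.

This bound remains integrable after multiplication by $\omega^2$. So the measure has a $C^2$ density $H$ with $\|H''\|_\infty$ bounded by an absolute constant. Therefore $\Lambda(t)=2tH(t_0)+O(t^3)$, and
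$$\Lambda(2L\delta)\le4L\Lambda(\delta/2)+C_1\delta^3,\tag{3}$$
where $C_1$ depends only on $n$.

**Step 2: cells.** Split $x=(x_1,\dots,x_n)$ and $y=(y_1,\dots,y_n)$ into blocks of length seven. Fix $j$, and fix the value of $Z_j=(x_{<j},y_{>j})$. Then
$$\Phi=\langle x_j,y_j\rangle+a+b-1,\qquad a=\sum_{l>j}\langle x_l,y_l\rangle,\qquad b=\sum_{l<j}\langle x_l,y_l\rangle.$$
Among the free variables, $a$ depends only on $x_{>j}$ and $b$ only on $y_{<j}$. Round them down to multiples $\bar a,\bar b$ of $\delta/4$, and put $t_0=1-\bar a-\bar b$. Then
$$|\Phi-(\langle x_j,y_j\rangle-t_0)|\le\delta/2.\tag{4}$$

For given $\bar a$, let $u(x_j)$ be the volume of those $x_{>j}$ for which $x\in A$ and $a$ rounds to $\bar a$. Define $v(y_j)$ in the same way from $y_{<j}$, $B$ and $\bar b$. Both take values in $[0,1]$, where a zero-dimensional cube has volume one.

Label $(x,y)\in A\times B$ by $\ell_j=(\bar a,\bar b,k,k')$, where $2^{-k-1}<u(x_j)\le2^{-k}$ and $2^{-k'-1}<v(y_j)\le2^{-k'}$. Call a pair *exceptional* if $\min\{u(x_j),v(y_j)\}\le\delta^{n+1}$ for some $j$. Each of $\bar a,\bar b$ takes at most $C/\delta$ values, so by Fubini the exceptional pairs have measure at most $C\delta^n$. On the other pairs, each $\ell_j$ takes at most $C\delta^{-2}\log^2(1/\delta)$ values.

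A *$j$-cell* consists of all pairs in $A\times B$ with given $(Z_j,\ell_j)$. We measure it in the free variables $(x_{\ge j},y_{\le j})$. Its projection onto $(x_j,y_j)$ has density $uv$ on a rectangle $A'\times B'$, and this density lies between $\lambda/4$ and $\lambda=2^{-k-k'}$. By (4), the cell meets $E(L\delta)$ in measure at most $\lambda\Lambda(2L\delta)$. It meets $E(\delta)$ in measure at least $\lambda\Lambda(\delta/2)/4$.

Call the cell *thin* if $\Lambda(2L\delta)\le2C_1\delta^3$. For any other cell, (3) gives $\Lambda(2L\delta)\le8L\Lambda(\delta/2)$. Its measure in $E(L\delta)$ is then at most $32L$ times its measure in $E(\delta)$.

Now sum over labels, integrate over $Z_j$, and sum over $j$. The pairs of $E(L\delta)\cap(A\times B)$ that lie in a non-thin cell for some $j$ have measure at most
$$32nL\,|E(\delta)\cap(A\times B)|=L^2|E(\delta)\cap(A\times B)|.$$

**Step 3: entropy.** Let $G$ be the set of non-exceptional pairs in $E(L\delta)\cap(A\times B)$ whose $n$ cells are all thin. Suppose $|G|>0$, and let $(X,Y)$ be uniform on $G$. Its density is bounded on a unit cube, so the differential entropies $h$ below are finite.

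Given $(Z_j,\ell_j)$, the pair $(X_j,Y_j)$ lies in a set of measure at most $2C_1\delta^3$. Conditioning on $\ell_j$ reduces entropy by at most the logarithm of the number of labels. Hence
$$h(X_j,Y_j\mid X_{<j},Y_{>j})\le\log\{C\delta\log^2(1/\delta)\}.$$
By the chain rule, and because conditioning reduces entropy, the left side is at least
$$h(X_j\mid X_{<j},Y)+h(Y_j\mid Y_{>j},X).$$
These expressions sum over $j$ to $h(X\mid Y)+h(Y\mid X)=2\log|G|-h(X)-h(Y)$. Since $h(X),h(Y)\le0$, we obtain
$$|G|\le\{C\delta\log^2(1/\delta)\}^{n/2}.$$
Thus $|G|+C\delta^n\le\delta^{n/3}$ for small $\delta$. ∎

### A.2 Proof of Lemma 2

We may assume $\|R-F\|_1\le1$, since otherwise the claim is trivial. Then $\|R\|_1\le2$. Drop the terms of $R$ that vanish almost everywhere. As $\nu$ is a product measure, each remaining term $uv$ can be rescaled so that $\|u\|_1,\|v\|_1\le2$. Write
$$\int wuv\,d\nu=\int_0^\infty\!\!\int_0^\infty\Big(\int_{\{u>s\}\times\{v>t\}}w\,d\nu\Big)ds\,dt.$$
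By hypothesis and Markov's inequality, the inner integral is at most $\min\{\gamma,2/s,2/t\}$. The region $st\le2$ therefore contributes at most
$$2\int_0^\infty\min\{s,2/s\}\min\{\gamma,2/s\}\,ds\le C\gamma\log(1/\gamma).$$
The region $st>2$ contributes at most $\int uv1_{\{uv>2\}}d\nu\le\int uv1_{\{R>2\}}d\nu$.

Summing over the terms and using $R1_{\{R>2\}}\le2|R-F|$ gives
$$\int wR\,d\nu\le Cq\gamma\log(1/\gamma)+2\|R-F\|_1.$$
Finally, $\int wF\,d\nu\le\int wR\,d\nu+\|R-F\|_1$. ∎

### A.3 Proof of Lemma 3

Let $Y=(Y_1,\dots,Y_V)$ be the sample, and put $w'=w_+/3-w_-$. For each set $B$ of sample indices, the best choice of $A$ is $\{x:\sum_{t\in B}w'(x,Y_t)>0\}$. So an optimal set $A=A(Y)$ can be chosen measurably. Define
$$\phi_A(y)=\int_Aw(x,y)\,d\nu_1(x),\qquad \phi'_A(y)=\int_A\big(w-|w|/2\big)(x,y)\,d\nu_1(x).$$
Since $w-|w|/2=\frac32w'$,
$$V\operatorname{rect}_{\nu_1\otimes\hat\nu_2}(w')\le\sum_t\phi'_A(Y_t)_+=\int_0^1\#\{t:\phi'_A(Y_t)>\lambda\}\,d\lambda.\tag{5}$$

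Fix $\lambda\in[1/V,1]$ and let $r=\lceil16\lambda^{-1}\log V\rceil$. Draw an auxiliary sample $X=(X_1,\dots,X_r)$ from $\nu_1$, independently of $Y$. For $I\subset\{1,\dots,r\}$, put
$$G_I=\Big\{y:\prod_{l\in I}\big(1+w(X_l,y)/4\big)\ge e^{r\lambda/8}\Big\},\qquad I(A)=\{l:X_l\in A\}.$$
For fixed $A$ and $y$, the product over $I(A)$ equals $\prod_{l\le r}(1+\xi_l/4)$, where the variables $\xi_l=1_A(X_l)w(X_l,y)$ are independent. Markov's inequality gives two estimates.

- If $\phi_A(y)\le\lambda/4$, the product has mean at most $e^{r\lambda/16}$. Hence $\mathbb P_X(y\in G_{I(A)})\le e^{-r\lambda/16}\le1/V$.
- If $\phi'_A(y)>\lambda$, use $(1+\xi/4)^{-1}\le1-(\xi-|\xi|/2)/4$ for $|\xi|\le1$. The reciprocal of the product has mean at most $e^{-r\lambda/4}$. Hence $\mathbb P_X(y\notin G_{I(A)})\le e^{-r\lambda/8}\le1/2$.

The hypothesis also gives $\nu_2\{\phi_A>\lambda/4\}\le4\gamma/\lambda$. So for each fixed $Y$, with $A=A(Y)$,
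$$\mathbb E_X\nu_2(G_{I(A)})\le\frac{4\gamma}\lambda+\frac1V,\qquad \#\{t:\phi'_A(Y_t)>\lambda\}\le2\,\mathbb E_X\#\{t:Y_t\in G_{I(A)}\}.\tag{6}$$

Now fix $X$ instead, and let $\Delta_I=\#\{t:Y_t\in G_I\}-2V\nu_2(G_I)$. Since $e-1\le2$, the binomial moment generating function gives $\mathbb E_Ye^{\Delta_I}\le1$. There are $2^r$ sets $I$, so Jensen's inequality gives $\mathbb E_Y\max_I\Delta_I\le r$. Together with (6),
$$\mathbb E\,\#\{t:\phi'_A(Y_t)>\lambda\}\le2r+\frac{16V\gamma}\lambda+4\le\frac{C(V\gamma+\log V)}\lambda.$$
Insert this in (5). The range $\lambda<1/V$ contributes at most one, and the lemma follows. ∎

### A.4 Proof of Lemma 4

Let $V$ be large and $\delta=V^{-3/n}$. Put
$$w=L^{-2}1_{E(L\delta)\setminus E(\delta)}-1_{E(\delta)},\qquad w''=w_+/9-w_-.$$
Under Lebesgue measure, Lemma 1 gives $\operatorname{rect}(w'')\le\operatorname{rect}(w)\le1/V$.

The variable $\Phi+1$ is a sum of $m$ independent variables with density $\log(1/t)$ on $(0,1)$. So the density $\varphi$ of $\Phi$ is positive at zero, and it is continuous by Step 1 of A.1. Since $L\ge32$,
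$$\int w''Q=\frac{2\varphi(0)}{3m^2}\Big\{\frac{L^3-1}{9L^2}-1+o(1)\Big\}\delta^3\ge cV^{-9/n}.\tag{7}$$

(i) Take $V=q^2$. Lemma 2 gives $3\|R-Q\|_1\ge cq^{-18/n}-Cq^{-1}\log q$. The claim follows because $18/n<\theta<1$.

(ii) Draw all $2V$ points independently and uniformly, and let $\hat\nu$ be the product of the two empirical measures. Apply Lemma 3 to the second sample. Then condition on that sample and apply Lemma 3 to the first, with the function $w_+/3-w_-$. This yields
$$\mathbb E\operatorname{rect}_{\hat\nu}(w'')\le CV^{-1}\log^3V.$$

The average $\int w''Q\,d\hat\nu$ has the mean in (7). Its variance is at most $2/V$, because terms sharing neither point are independent. Since $9/n<1/2$, Markov's and Chebyshev's inequalities provide a realization with
$$\operatorname{rect}_{\hat\nu}(w'')\le CV^{-1}\log^3V,\qquad \int w''Q\,d\hat\nu\ge cV^{-9/n}.$$
For $q\le V^{1-\theta}$, Lemma 2 now gives
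$$3\|R-Q\|_{L^1(\hat\nu)}\ge cV^{-9/n}-CV^{-\theta}\log^4V.$$
This exceeds $3V^{-\theta}$ for large $V$. ∎

### A.5 Proofs of Theorem 1 and Corollary 1

We use the following partition of unity here and in A.6. Given finitely many points $x_j$ and $\tau>0$, put $r(x)=\min_j\|x-x_j\|_\infty$ and
$$\lambda_j(x)=\frac{(r(x)+\tau-\|x-x_j\|_\infty)_+}{\sum_l(r(x)+\tau-\|x-x_l\|_\infty)_+}.\tag{8}$$
These functions are continuous and nonnegative, and they sum to one. Moreover, $\lambda_j(x)>0$ only if $\|x-x_j\|_\infty<r(x)+\tau$.

**Part (a).** The sets $U=f^*(S)$ and $U'=g^*(T)$ are bounded in $\mathbb R^p$. Their covering numbers at radius $r\le1$ are at most $Cr^{-a}$ and $Cr^{-b}$, where $a=d_u/\alpha$ and $b=d_i/\alpha$. Note that $\kappa=1/a+1/b$.

For $\xi\in U$ and $j\ge0$, let $U_j(\xi)$ be the intersection of $U$ with the half-open dyadic cube of side $2^{-j}$ containing $\xi$. There are at most $C2^{ja}$ such sets. For $\zeta\in U'$, define
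$$m_j(\xi,\zeta)=\inf_{\xi'\in U_j(\xi)}\langle\xi',\zeta\rangle,\qquad m_{-1}=0,\qquad G_j=m_j-m_{j-1}.$$
We have $G_0\ge0$ because $R^*\ge0$, and $G_j\ge0$ for $j\ge1$ because the sets are nested. Also $\sum_{j\ge0}G_j=\langle\xi,\zeta\rangle$.

For $j\ge1$,
$$G_j(\xi,\zeta)=\inf_{\xi'\in U_j(\xi)}\langle\xi'-\xi,\zeta\rangle-\inf_{\xi'\in U_{j-1}(\xi)}\langle\xi'-\xi,\zeta\rangle.$$
Hence $G_j\le C2^{-j}$, and $G_j$ is $C2^{-j}$-Lipschitz in $\zeta$. Both bounds hold for $j=0$ as well.

Given $q_0\ge1$, choose $J$ with $2^{Ja}\le q_0<2^{(J+1)a}$, and set
$$r_j=q_0^{-1/b}\,4^{j-J}\quad(j\le J),\qquad r_j=q_0^{-1/b}\,2^{(j-J)/2}\quad(j>J).$$
When $r_j\le1$, let $\pi_j:U'\to U'$ move each point by at most $r_j$ and take at most $Cr_j^{-b}$ values. Consider
$$\sum_{j:\,r_j\le1}G_j(\xi,\pi_j\zeta).$$
Each index $j$, whether kept or dropped, causes an error of at most $C2^{-j}r_j$. These errors decay geometrically on both sides of $J$. Their sum is at most $C2^{-J}q_0^{-1/b}\le Cq_0^{-\kappa}$.

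The $j$th summand is a nonnegative function of the pair $(U_j(\xi),\pi_j\zeta)$. Splitting according to either member of this pair writes it as a sum of at most $C\min\{2^{ja},r_j^{-b}\}$ nonnegative products. The total number of products is at most
$$C\sum_{j\le J}2^{ja}+C\sum_{j>J}r_j^{-b}\le C_2q_0.$$
Take $q_0=q/C_2$. If $q<C_2$, the zero function suffices instead.

We now have nonnegative embeddings $u$ on $S$ and $v$ on $T$ with error at most $Cq^{-\kappa}$. To make them continuous, take a finite $\tau$-net $\{x_j\}\subset S$ and replace $u$ by $\sum_j\lambda_j(x)u(x_j)$. Do the same for $v$. On $S\times T$ the error grows by at most $C\tau^\alpha$, which is at most $q^{-\kappa}$ for small $\tau$.

**Part (b).** Choose $\theta\in(0,1)$ with $(\kappa+\theta)/(1-\theta)<\kappa+\eta$. Take $n>18/\theta$ and use the towers (1).

For each integer $k\ge k_0$, with $k_0\ge2$ large, take the points of Lemma 4(ii) for $V=2^k$. The $k$th user group consists of the points $V^{-1/d_u}\psi(z_j)$, and the $k$th item group consists of the points $V^{-1/d_i}\psi(z'_l)$. Each marginal gives its $k$th group mass proportional to $k^{-2}$, spread uniformly. This mass is at least $k^{-2}$. Let $\mu$ be the product of the two marginals.

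The support $S$ consists of the user groups and the origin. The groups with $2^{-k/d_u}\le r$ lie in the ball of radius $r$ about the origin. The other groups contain at most $2r^{-d_u}$ points in total. Thus $\mathcal N(r,S)\le3r^{-d_u}$, and likewise $\mathcal N(r,T)\le3r^{-d_i}$. By (2), $R^*\ge0$ on $S\times T$. So the model belongs to $\mathcal M(p,p)$.

Given large $q$, take the least $k$ for which $V=2^k$ satisfies $V^{1-\theta}\ge q$. Then $V\le2q^{1/(1-\theta)}$. On the product of the two $k$th groups, $R^*=c_1V^{-\kappa}Q$. By Lemma 4(ii), every $R\in\mathcal P_q$ satisfies
$$\|R-R^*\|_{L^1(\mu)}\ge k^{-4}c_1V^{-\kappa-\theta}\ge q^{-\kappa-\eta}$$
once $q$ is large. ∎

**Corollary 1.** By Section 2, the networks in question lie in $\mathcal P_q$ with $q=\lceil CN^{d/(2\beta+d)}\log N\rceil$. Apply Theorem 1(b) with $\eta/4$ in place of $\eta$, and use $\|\cdot\|_{L^2(\mu)}\ge\|\cdot\|_{L^1(\mu)}$. ∎

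### A.6 Proof of Theorem 2

**Part (a), Step 1: a signed estimator.** Let $h=(\log N/N)^{1/(2\beta+d)}$, and divide $[0,1]^D$ into cubes of side $1/\lceil1/h\rceil$. Each of $S,T$ meets at most $J=\lceil Ch^{-d}\rceil$ of them.

Consider any union of at most $J$ cubes. Rounding the Taylor coefficients on each cube shows that $\mathcal H$ has a $Ch^\beta$-net for the sup norm on this union, with at most $\exp(CJ\log N)$ elements. We choose the net inside $\mathcal H$. There are at most $\exp(CJ\log N)$ such unions.

Let $\mathcal G$ consist of all functions $\langle f,g\rangle$ whose $2p$ coordinates are taken from these nets. This class does not depend on $\mu$, and $\log\#\mathcal G\le CJ\log N$. It contains a function within $Ch^\beta$ of $R^*$ on $S\times T$.

Let $\tilde R=\langle\tilde f,\tilde g\rangle$ be the least squares estimator over $\mathcal G$. For bounded responses and a finite class of uniformly bounded functions, Theorem 7.1 of Györfi et al. (2002) gives the first inequality in
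$$\mathbb E\|\tilde R-R^*\|^2_{L^2(\mu)}\le2\min_{R\in\mathcal G}\|R-R^*\|^2_{L^2(\mu)}+C\frac{1+\log\#\mathcal G}{N}\le Ch^{2\beta}.\tag{9}$$

**Step 2: nonnegative embeddings.** Use (8) with $\tau=N^{-1/\alpha}$ to define $r,\lambda_j$ from the observed users and $r',\lambda'_l$ from the observed items. For $t\in N^{-1/2}\mathbb Z$, let $\chi_t(s)=(1-\sqrt N|s-t|)_+$. Define
$$\hat R(x,y)=\sum_{j,l\le N}\sum_t\Big[\lambda_j(x)\,\chi_t\big(\tilde R(x,y_l)\big)\Big]\Big[\lambda'_l(y)\,\big(t+\tilde R(x_j,y)-\tilde R(x_j,y_l)\big)_+\Big].$$
The first bracket depends only on $x$ and the second only on $y$. Both are continuous and nonnegative. Since $|\tilde R|\le pM^2$, only $O(\sqrt N)$ values of $t$ contribute. So $\hat R\in\mathcal P_{N^3}$ for large $N$.

The weights $\lambda_j\lambda'_l\chi_t$ sum to one, and a nonzero weight implies $|t-\tilde R(x,y_l)|\le N^{-1/2}$. Furthermore,
$$\tilde R(x,y)-\tilde R(x,y_l)-\tilde R(x_j,y)+\tilde R(x_j,y_l)=\big\langle\tilde f(x)-\tilde f(x_j),\ \tilde g(y)-\tilde g(y_l)\big\rangle.$$
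Taking a positive part cannot increase the distance to the nonnegative number $R^*(x,y)$. Hence, on $S\times T$,
$$|\hat R-R^*|\le|\tilde R-R^*|+CN^{-1/2}+C\Delta,\qquad\Delta=\{r(x)r'(y)\}^\alpha.\tag{10}$$

**Step 3: nearest neighbours.** Let $(x,y)\sim\mu$ be independent of the data. For $0<s\le1$, partition $S$ into at most $Cs^{-d_u}$ Borel sets of diameter at most $s$, with marginal probabilities $\pi_k$. Then
$$\mathbb P\{r(x)>s\}\le\sum_k\pi_k(1-\pi_k)^N\le Cs^{-d_u}/N.$$
The same bound holds for $r'(y)$ with $d_i$ in place of $d_u$.

If $\Delta>s$, then $r(x)>s^{1/(\kappa d_u)}$ or $r'(y)>s^{1/(\kappa d_i)}$. So $\mathbb P(\Delta>s)\le Cs^{-1/\kappa}/N$, whatever the dependence between $x$ and $y$. It follows that
$$\mathbb E\Delta^2\le\int_0^12s\min\{1,Cs^{-1/\kappa}/N\}\,ds\le C\Big(N^{-2\kappa}+\frac{\log N}N\Big).$$
Together with (9) and (10), this proves (a).

**Part (b), the exponent $2\kappa$.** Choose $\theta\in(0,1)$ with $2K\theta<\eta$, take any $n>18/\theta$, and use the towers (1). Put $V=2N$.

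We draw the feature distribution at random. Let $z_1,\dots,z_V,z'_1,\dots,z'_V$ be independent and uniform on $[0,1]^m$. Let $\mu$ be the law of
$$\big(V^{-1/d_u}\psi(z_j),\ V^{-1/d_i}\psi(z'_l)\big)$$
for a uniform index pair $(j,l)$. The set $S$ is covered by one ball if $r\ge V^{-1/d_u}$, and by $V\le r^{-d_u}$ balls otherwise. The same reasoning applies to $T$. With (2), this shows that every realization belongs to $\mathcal M(p,p)$.

Generate the data by drawing $N$ index pairs. Condition on these indices, on the points they select, on the noise, and on any randomness in the estimator. Then $\hat R$ is fixed. At least half of the indices on each side are unused. For each pair of unused indices, $(z_j,z'_l)$ is still uniform on $[0,1]^{2m}$.

The function
$$(z,z')\mapsto c_1^{-1}V^{\kappa}\hat R\big(V^{-1/d_u}\psi(z),V^{-1/d_i}\psi(z')\big)$$
belongs to $\mathcal P_{N^K}$. By (2) and Lemma 4(i), the error averaged over $\mu$ and the data satisfies
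$$\mathbb E\|\hat R-R^*\|_{L^1(\mu)}\ge\tfrac14c_1V^{-\kappa}N^{-K\theta}.$$
By Jensen's inequality, $\mathcal E_{p,p}(\hat R)\ge cN^{-2\kappa-2K\theta}\ge N^{-2\kappa-\eta}$ for large $N$. The argument uses one fixed $R^*$ and works for any noise law, including zero noise.

**Part (b), the classical exponent.** This part is the standard bump construction, and it applies to all estimators. By symmetry assume $d=d_u$. Put $s=\beta(1/d+1/D)$, where $D=p=(7n+1)^2$. Enlarge $n$ so that
$$\frac{2s}{2s+1}<\frac{2\beta}{2\beta+d}+\eta.$$

Let $J=\lceil N^{1/(2s+1)}\rceil$ and $h=\frac12J^{-1/d-1/D}$. A grid in $[0,J^{-1/d}]^D$ contains $J$ points $a_k$ at mutual distance at least $h$. Let the user be uniform on these points, and let the item be deterministic. The covering conditions hold as above.

Fix a smooth $\phi\ge0$ supported in $(-1/2,1/2)^D$ with $\phi(0)=1$. For $\sigma\in\{0,1\}^J$, set
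$$f^*_1(x)=c_2h^\beta\sum_k\sigma_k\,\phi\big((x-a_k)/h\big),\qquad g^*_1=M,$$
and let all other coordinates vanish. For small $c_2$, these models belong to $\mathcal M(p,p)$.

Give the noise the density $B_e^{-1}\cos^2(\pi t/(2B_e))$ on $[-B_e,B_e]$. Its square root is Lipschitz and compactly supported, so a shift by $t$ has squared Hellinger distance at most $Ct^2$. If two vectors $\sigma$ differ in one coordinate, their data laws therefore have squared Hellinger distance at most $Cc_2^2NJ^{-1-2s}$. This is at most one for small $c_2$.

Under this condition, Assouad's lemma (Tsybakov, 2009, Theorem 2.12) states that every estimator of $\sigma$ has worst-case expected Hamming loss at least $cJ$. Round $\hat R$ at each $a_k$ to the nearer of its two possible values. Each resulting error costs at least $ch^{2\beta}/J$ in squared $L^2(\mu)$ norm. Hence
$$\mathcal E_{p,p}(\hat R)\ge ch^{2\beta}\ge cN^{-2s/(2s+1)}\ge N^{-2\beta/(2\beta+d)-\eta}$$
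for large $N$. The two lower bounds together prove (b). ∎
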